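\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bPhi}{\bar{\Phi}}

\begin{document}

\title{An asymptotically exact uniform FDR upper bound for a weighted FDR procedure under exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a non-asymptotic, uniform upper bound on the false discovery rate (FDR) of a weighted, grouped procedure for testing the means of equicorrelated normal random variables. It holds for every correlation $\rho\in(0,1)$, tuning parameter and nominal level $\alpha$. It is always within an absolute constant factor of the worst-case FDR, and is asymptotically exact as $\alpha\to0$, as $\rho\to0$ and as $\rho\to1$. The worst-case FDR is $\alpha^{1-\rho+o(1)}$, so an earlier bound that is linear in $\alpha$ fails for small $\alpha$. A result for unequal correlations is also given.

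\medskip
\textit{Keywords}: Exchangeability; false discovery rate; one-way adaptive p-value weighting; Storey's procedure
\end{abstract}

\section{Introduction}

The ``BH'' procedure of \citet{BH95} controls the false discovery rate (FDR) for one-sided tests based on nonnegatively correlated normal statistics \citep{BY01}. Its power can be raised by weighting the p-values with estimated proportions of true null hypotheses, either overall \citep{STS04,BKY06} or group by group, as in the ``GBH1'' procedure that originates with \citet{NS18}. Much less is known about such weighted procedures under dependence, even when all correlations equal a constant $\rho$. \citet{BR09} computed the FDR of Storey's procedure, the one-group case of GBH1, when $\rho=1$ and all null hypotheses are true, and studied other values of $\rho$ by simulation. \citet{ZC19} stated a bound on the FDR of GBH1 that is uniform in the groups and the means. Their bound requires $\rho<0.34$ and a tuning parameter $\lambda\le1/2$, is linear in the nominal level $\alpha$, and exceeds $2\alpha$ however small $\rho$ is. We know of no later improvement of it. For step-up procedures with fixed critical values, limiting and exact formulas under equicorrelation are due to \citet{FDR07} and \citet{RV11}. More recently, the worst-case FDR of BH was found to leading order in normal one-factor models by \citet{Lei26}, and exactly for conditionally independent p-values with a common conditional null law by \citet{LZ26}. These results do not cover data-adaptive weights.

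In this note, we bound the FDR of GBH1 for all $\lambda,\rho,\alpha\in(0,1)$ and prove matching lower bounds. The lower bounds show that no uniform bound can be linear in $\alpha$, so the theorem of \citet{ZC19} has to be corrected as well as extended. Like them, we condition on the common factor and leave one p-value out; \citet{Lei26} and \citet{Sun26} do the same for BH. Like \citet{Lei26}, we treat large values of the factor separately. The new step is a coupling under which the effective rejection threshold increases with the factor, while the least favorable threshold decreases with it. This allows us to maximize over one threshold for all values of the factor, instead of a separate threshold for each value.

Section~\ref{sec:model} contains the model and the results, and Sections~\ref{sec:upper} to~\ref{sec:general} contain the proofs.

\section{Model and main results}\label{sec:model}

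Let $\mathbb{N}_m=\{1,\ldots,m\}$, let $Z,X_1,\ldots,X_m$ be i.i.d.\ standard normal, and fix $\rho\in(0,1)$. We observe
\[
Y_i=\mu_i+\sigma X_i+rZ,\quad i\in\mathbb{N}_m,\qquad\text{where } r=\sqrt{\rho}\text{ and }\sigma=\sqrt{1-\rho}.
\]
We test $H_i:\mu_i=0$ against $\mu_i>0$ with the p-value $p_i=\bPhi(Y_i)$. Here $\Phi$ and $\phi$ are the standard normal CDF and density, $\bPhi=1-\Phi$, and we write $u_t=\bPhi^{-1}(t)$. As in \citet{ZC19}, GBH1 consists of three steps.\footnote{In one version of their note, a data-dependent factor replaces $g$ in $w_j$. We treat the weights displayed here.}
\begin{itemize}
\item \textbf{Grouping}: partition $\mathbb{N}_m$ into non-empty sets $G_1,\ldots,G_g$.
\item \textbf{Weighting}: for a fixed $\lambda\in(0,1)$, let $N_j=\sum_{i\in G_j}\mathbf{1}\{p_i>\lambda\}$ and
\[
w_j=\frac{g(N_j+1)}{m(1-\lambda)}.
\]
\item \textbf{Rejection}: run BH at level $\alpha\in(0,1)$ on the $m$ numbers $p_iw_j$, $i\in G_j$, $j\in\mathbb{N}_g$.
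\end{itemize}
Given $Z=z$, a null p-value has CDF $F_z(t)=\bPhi((u_t-rz)/\sigma)$ for $t\in(0,1)$, and $F_z(t)=1$ for $t\ge1$. Set
\[
a=\alpha(1-\lambda),\qquad q(z)=1-F_z(\lambda),\qquad c(z)=\frac{a}{q(z)},\qquad L(t,z)=\frac{F_z(t)}{t}.
\]
Our first result is the upper bound.

\begin{theorem}\label{thm:upper}
For all $\lambda,\rho,\alpha\in(0,1)$, and for every $m$, partition and set of means, the FDR of GBH1 is at most
\[
U=U(\lambda,\rho,\alpha)=\sup_{0<t\le1}\int_{-\infty}^{\infty}\min\left\{1,\ \frac{\alpha(1-\lambda)F_z(t)}{t\,[1-F_z(\lambda)]}\right\}\phi(z)\,dz .
\]
Further, $U\le\lambda+\alpha(1-\lambda)$, and
\begin{equation}\label{eq:closed}
U\le\bPhi(y)+c(y)\Phi(y)\qquad\text{for every }y\in\mathbb{R}.
\end{equation}
\end{theorem}

Let $W=W(\lambda,\rho,\alpha)$ be the supremum of the FDR of GBH1 over $m$, the partition and the means. Thus $W$ is the best possible uniform bound, and $W\le U$. We write $\sim$ when a ratio tends to $1$.

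\begin{theorem}\label{thm:sharp}
The following hold.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that $U/C\le W\le U$ for all $\lambda,\rho,\alpha\in(0,1)$.
\item[(ii)] For any $\lambda_0,\rho_0<1$, we have $W/U\to1$ as $\alpha\to0$, uniformly in $\lambda\in(0,\lambda_0]$ and $\rho\in(0,\rho_0]$. For fixed $\lambda$ and $\rho$,
\[
W\sim U\sim\frac1\rho\left[(1-\lambda)e^{u_\lambda^2/2}\sqrt{\frac{\rho}{1-\rho}}\right]^{1-\rho}\bPhi\left(\sqrt{\rho}\,u_\lambda+\sqrt{1-\rho}\,u_\alpha\right)=\alpha^{1-\rho+o(1)}.
\]
\item[(iii)] Fix $\rho$ and $\gamma>0$, and let $\lambda=\alpha^\gamma$ with $\alpha\to0$. If $\gamma>\rho$, then $W\sim\alpha$. If $\gamma<\rho$, then $W=\alpha^{\zeta+o(1)}$ with $\zeta=\bigl(\sqrt{\rho\gamma}+\sqrt{(1-\rho)(1-\gamma)}\bigr)^2<1$.
\item[(iv)] For fixed $\lambda$ and $\alpha$, as $\rho\to0$,
\[
W-\alpha\sim U-\alpha\sim\frac{\phi(u_\lambda)}{1-\lambda}\,\alpha\log(1/\alpha)\sqrt{\frac{\rho}{\log(1/\rho)}}.
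\]
\item[(v)] For fixed $\lambda$ and $\alpha$, both $W$ and $U$ tend to $\lambda+\alpha(1-\lambda)^2$ as $\rho\to1$.
\end{enumerate}
Parts (i) to (iv) remain true if $W$ is replaced by the supremum $W_1$ over problems with one group.
\end{theorem}

By (iv), $U$ recovers the level $\alpha$ known under independence, and it also captures the leading term of the excess over $\alpha$. Part (iii) supports the choice $\lambda=\alpha$ proposed by \citet{BR09}: for each fixed $\rho$ it makes GBH1 asymptotically valid as $\alpha\to0$. With this choice the FDR never exceeds $2\alpha$, and by (v) the factor $2$ cannot be lowered uniformly in $\rho$ and $\alpha$. We do not claim that $W=U$ at fixed parameter values, and our proof does not give a numerical value for $C$.

The bound $B(\lambda,\rho,\alpha)$ in Theorem~1 of \citet{ZC19} is $\alpha$ times a finite function of $(\lambda,\rho)$. By (ii), it fails for all small $\alpha$ at every $(\lambda,\rho)$ in its stated range. The error lies in their Lemma~1, which at $x=0$ asserts $\Phi(b)=1/2+b\,\phi(\sigma b/(1+\sigma))$; this is false for large $|b|$. Their Lemma~2 then bounds $\sup_tL(t,z)$ by at most a polynomial times $e^{z^2/4}$, whereas
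\begin{equation}\label{eq:envelope}
L\bigl(\bPhi(z/r),z\bigr)=\frac{\bPhi(\sigma z/r)}{\bPhi(z/r)}\sim\frac{e^{z^2/2}}{\sigma}\qquad\text{as }z\to\infty.
\end{equation}
Table~\ref{tab} shows that at $\alpha=0.05$ even the relaxation \eqref{eq:closed} is well below $B$.

\begin{table}[ht]
\centering
\begin{tabular}{llcccc}
\hline
 & & $\rho=0.1$ & $\rho=0.2$ & $\rho=0.3$ & $\rho=0.5$\\
\hline
$\lambda=0.5$ & $B$ & 0.192 & 0.407 & $>1$ & not covered\\
 & \eqref{eq:closed} & 0.120 (2.0) & 0.166 (1.7) & 0.210 (1.5) & 0.295 (1.1)\\
$\lambda=0.05$ & $B$ & 0.341 & 0.747 & $>1$ & not covered\\
 & \eqref{eq:closed} & 0.063 (2.9) & 0.072 (2.4) & 0.081 (2.2) & 0.097 (2.0)\\
\hline
\end{tabular}
\caption{$B$ and the right side of \eqref{eq:closed} at $\alpha=0.05$. The latter is rounded up, and the value of $y$ used is in parentheses.}\label{tab}
\end{table}

\citet{ZC19} also point to the conjecture that equal correlation is least favorable within suitable classes of covariance matrices. To examine this for GBH1, let $\widetilde W_g$ be the supremum of its FDR over $m$, partitions into $g$ groups, means, and all jointly normal $Y_1,\ldots,Y_m$ with unit variances and pairwise correlations in $[0,\rho]$.

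\begin{theorem}\label{thm:general}
Fix $\lambda,\rho\in(0,1)$. For every $\epsilon>0$, and every $y$ with $c(y)\sup_tL(t,y)>g$,
\[
1-\Phi(y)^g\le\widetilde W_g\le\frac a\epsilon+eg\int_{-\infty}^\infty e^{-q(z)/(2\epsilon)}\phi(z)\,dz.
\]
Consequently, $\widetilde W_g=\alpha^{1-\rho+o(1)}$ as $\alpha\to0$ with $g$ fixed, and $\widetilde W_g\to1$ as $g\to\infty$ with $\alpha$ fixed.
\end{theorem}

So, within this class, equal correlation gives the worst exponent when $g$ is fixed. It is not least favorable when $g$ is large, since $U\le\lambda+a<1$.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We give the main argument first and prove its three lemmas in the subsections that follow. Let $V$ and $R$ be the numbers of false rejections and of all rejections, with $0/0=0$. GBH1 rejects $H_i$, $i\in G_j$, if and only if
\begin{equation}\label{eq:rule}
p_i\le\frac{aR}{g(N_j+1)}.
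\end{equation}
We use two properties that follow directly from the step-up rule and the form of the weights.
\begin{itemize}
\item[(P1)] Lowering any p-value can only enlarge the set of rejections.
\item[(P2)] If $k$ hypotheses satisfy \eqref{eq:rule} with $k$ in place of $R$, then they are all rejected.
\end{itemize}
We also use the standard facts that the normal hazard rate $h=\phi/\bPhi$ satisfies $h(x)>x$ and $0<h'<1$, and that $h(x)-x<1/x$ for $x>0$.

For $t\in(0,1]$ and $y\in\mathbb{R}$, define
\[
A(t,y)=\bPhi(y)+\int_{-\infty}^yc(z)L(t,z)\phi(z)\,dz.
\]
Bound $V/R$ by $1$ on $\{Z>y\}$ and apply Lemma~\ref{lem:couple} on $\{Z\le y\}$. By Fubini's theorem,
\[
E(V/R)\le\bPhi(y)+\frac1g\sum_{j=1}^gE\left[\int_{-\infty}^yc(z)L(\tau_j(z),z)\phi(z)\,dz\right],
\]
where each $\tau_j$ is a random non-decreasing function. Applying Lemma~\ref{lem:straight} to each realization of $\tau_j$ gives $E(V/R)\le\sup_tA(t,y)$. Since $y$ is arbitrary, Lemma~\ref{lem:minimax} yields $E(V/R)\le U$.

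The function $L(t,\cdot)$ is non-decreasing and $E[L(t,Z)]=1$, so $\int_{-\infty}^yL(t,z)\phi(z)\,dz\le\Phi(y)$. As $c$ is increasing, $A(t,y)\le\bPhi(y)+c(y)\Phi(y)$, which proves \eqref{eq:closed}. Finally, $\min\{1,x/q\}\le x+1-q$ for $x\ge0$ and $q\in(0,1]$, as one sees by treating $x\ge q$ and $x<q$ separately. Taking $x=aL(t,z)$ and $q=q(z)$ and integrating against $\phi$ gives $U\le a+\lambda$. \qed

\subsection{Bounding the conditional FDR through a monotone threshold}

The next proof starts from the leave-one-out argument of \citet[Lemma~3.2]{BR08} and \citet[Lemma~3]{ZC19}, and from the binomial identity used by \citet{BKY06}. We keep track of the law of the threshold through both steps.

\begin{lemma}\label{lem:couple}
There are random non-decreasing functions $\tau_1,\ldots,\tau_g:\mathbb{R}\to(0,1]$ such that, for all $z$,
\[
E(V/R\mid Z=z)\le\frac{c(z)}{g}\sum_{j=1}^gE\bigl[L(\tau_j(z),z)\bigr].
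\]
\end{lemma}

\begin{proof}
Fix $j$. Let $G_{j0}$ be the set of true nulls in $G_j$, let $n=|G_{j0}|$, and let $V_j$ be the number of them that are rejected. If $n=0$, take $\tau_j\equiv1$. Otherwise fix $i\in G_{j0}$ and let $\mathbf{p}_{-i}$ be the vector of the other p-values. Define
\[
T=T(\mathbf{p}_{-i})=\sup\{t\in[0,1]:H_i\text{ is rejected when }p_i=t\},\qquad
K=\sum_{l\in G_{j0}\setminus\{i\}}\mathbf{1}\{p_l>\lambda\}.
\]
By (P2), $T>0$, and by (P1), $T$ is non-increasing in each coordinate. It is also symmetric in the coordinates indexed by $G_{j0}\setminus\{i\}$.

Write $R(t)$ for the number of rejections when $p_i$ is replaced by $t$. Suppose that $H_i$ is rejected. For each $t\ge p_i$ at which it is still rejected, \eqref{eq:rule} and (P1) give $g(K+1)t\le aR(t)\le aR$. Hence $p_i\le T\le aR/[g(K+1)]$, and so
\[
\frac{\mathbf{1}\{H_i\text{ is rejected}\}}{R}\le\frac{a}{g(K+1)}\cdot\frac{\mathbf{1}\{p_i\le T\}}{T}.
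\]
Given $Z=z$, the p-values are independent and $K$ is binomial with parameters $n-1$ and $q=q(z)$. Put $\Lambda_k(z)=E[L(T,z)\mid K=k,Z=z]$, and let $D$ be binomial with parameters $n$ and $q$. The $n$ true nulls of $G_j$ contribute equally, so
\begin{align}
E(V_j/R\mid Z=z)&\le\frac ag\sum_{k=0}^{n-1}\frac n{k+1}\binom{n-1}kq^k(1-q)^{n-1-k}\Lambda_k(z)\nonumber\\
&=\frac{c(z)}g\sum_{k=0}^{n-1}\Pr(D=k+1)\Lambda_k(z)\le\frac{c(z)}gE\bigl[\Lambda_{(D-1)_+}(z)\bigr].\label{eq:binom}
\end{align}

We now realize the last expectation for all $z$ on one probability space. Let $Q_z^-$ and $Q_z^+$ be the quantile functions of $F_z$ conditioned on $(0,\lambda]$ and on $(\lambda,1)$, respectively. For $z<z'$, the density ratio $F_{z'}'(t)/F_z'(t)$ is proportional to $\exp\{r(z'-z)u_t/\sigma^2\}$, which decreases in $t$. Therefore $Q_z^-$ and $Q_z^+$ are non-increasing in $z$, and $Q_z^-\le\lambda\le Q_z^+$.

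Take independent uniform variables $\xi_1,\ldots,\xi_n,\eta_1,\ldots,\eta_{n-1}$, independent of the $X_l$. Let $D(z)=\sum_{l=1}^n\mathbf{1}\{\xi_l\le q(z)\}$, which is non-increasing in $z$. Define a vector $\mathbf{p}_{-i}(z)$ as follows. The $l$th member of $G_{j0}\setminus\{i\}$ receives the value $Q_z^+(\eta_l)$ if $l<D(z)$, and $Q_z^-(\eta_l)$ otherwise. Each index $l\notin G_{j0}$ receives the value $\bPhi(\mu_l+\sigma X_l+rz)$. Every coordinate is non-increasing in $z$, so $\tau_j(z)=T(\mathbf{p}_{-i}(z))$ is non-decreasing. By the symmetry of $T$,
\[
E[L(\tau_j(z),z)\mid D(z)]=\Lambda_{(D(z)-1)_+}(z).
\]
Substituting this into \eqref{eq:binom} and summing over $j$ completes the proof.
\end{proof}

\subsection{Replacing a monotone threshold by a constant}

Let $\phi_\sigma(x)=\phi(x/\sigma)/\sigma$. Differentiation gives $F_z'(t)=\phi_\sigma(z-ru_t)/\phi(z)$, so
\begin{equation}\label{eq:rep}
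L(t,z)\phi(z)=\frac1t\int_0^t\phi_\sigma(z-ru_v)\,dv,\qquad0<t\le1.
\end{equation}
If $f$ is bounded and continuously differentiable on $(0,1)$, and $\bar f(t)=t^{-1}\int_0^tf$, then
\begin{equation}\label{eq:avg}
t^2\bar f'(t)=tf(t)-\int_0^tf\quad\text{vanishes at }0+\text{ and has derivative }tf'(t).
\end{equation}
Call a function unimodal if it is first non-decreasing and then non-increasing, where either part may be empty. By \eqref{eq:avg}, if $f$ is unimodal, then so is $\bar f$.

\begin{lemma}\label{lem:straight}
For every non-decreasing $\tau:\mathbb{R}\to(0,1]$, there is $t_0\in(0,1]$ such that $L(\tau(z),z)\le L(t_0,z)$ for all $z$.
\end{lemma}

\begin{proof}
The density $F_z'$ is first strictly increasing and then strictly decreasing, with limit $0$ at $t=1$. By \eqref{eq:avg}, $t^2\partial_tL(t,z)=tF_z'(t)-F_z(t)$ rises from $0$ and then falls to $-1$. So there is $t^*(z)\in(0,1)$ such that $L(\cdot,z)$ strictly increases up to $t^*(z)$ and strictly decreases afterwards. The sign of $\partial_tL(t,z)$ is that of
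\[
\frac{tF_z'(t)}{F_z(t)}-1=\frac{t\,h((u_t-rz)/\sigma)}{\sigma\phi(u_t)}-1,
\]
which decreases in $z$. Hence $t^*$ is non-increasing.

Let $I_z$ be the closed interval with endpoints $\tau(z)$ and $t^*(z)$. For $z<z'$,
\[
\min I_z\le\tau(z)\le\tau(z')\le\max I_{z'}\quad\text{and}\quad\min I_{z'}\le t^*(z')\le t^*(z)\le\max I_z.
\]
So $t_0=\sup_z\min I_z$ belongs to every $I_z$. Since $t_0$ lies between $\tau(z)$ and the mode $t^*(z)$, the claim follows.
\end{proof}

\subsection{Interchanging the threshold and the truncation point}

Define $J_y(\theta)=\int_{-\infty}^yc(z)\phi_\sigma(z-\theta)\,dz$. By \eqref{eq:rep},
\begin{equation}\label{eq:AJ}
A(t,y)=\bPhi(y)+\frac1t\int_0^tJ_y(ru_v)\,dv.
\end{equation}

\begin{lemma}\label{lem:minimax}
We have $\inf_y\sup_tA(t,y)=U$. In particular, for every $y$,
\begin{equation}\label{eq:UJ}
U\le\bPhi(y)+\sup_{\theta\le y}J_y(\theta).
\end{equation}
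\end{lemma}

\begin{proof}
We use the following case of the minimax theorem of \citet{Sion58}. If a real function on $[0,1]\times\mathbb{R}$ is continuous and quasi-concave in its first argument $t$, and continuous and quasi-convex in its second argument $y$, then $\inf_y\sup_t=\sup_t\inf_y$.

Since $J_y(\theta)\to0$ as $\theta\to\infty$, setting $A(0,y)=\bPhi(y)$ makes $A$ continuous in $t\in[0,1]$. Integration by parts gives
\[
\frac{J_y'(\theta)}{\phi_\sigma(y-\theta)}=\int_{-\infty}^yc'(z)\frac{\phi_\sigma(z-\theta)}{\phi_\sigma(y-\theta)}\,dz-c(y),
\]
which decreases in $\theta$. Thus $J_y$ is unimodal, and so is the bounded function $v\mapsto J_y(ru_v)$. By \eqref{eq:avg} and \eqref{eq:AJ}, $A(\cdot,y)$ is quasi-concave.

For $t>0$, we have $\partial_yA(t,y)=\phi(y)[c(y)L(t,y)-1]$, and the bracket increases in $y$. So $A(t,\cdot)$ is quasi-convex, with infimum $\int\min\{1,c(z)L(t,z)\}\phi(z)\,dz$. Also $A(0,\cdot)$ is decreasing, with infimum $0$. Sion's theorem now gives the first claim. The second follows from \eqref{eq:AJ}, because $J_y$ decreases on $[y,\infty)$.
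\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

For $s>0$, define
\[
\psi_s(z)=\sup\left\{v\in[0,1):\ c(z)\,L\left(\frac{sc(z)}{1-v},z\right)>v\right\},\qquad b_s(z)=c(z)L(sc(z),z).
\]
Lemma~\ref{lem:lower} shows that $\psi_s$ is non-decreasing and that
\begin{equation}\label{eq:lower}
W_1\ge\int\psi_s(z)\phi(z)\,dz,\qquad\psi_s\ge\frac{b_s}{1+b_s}.
\end{equation}
Lemma~\ref{lem:approx} approximates $L(t,z)\phi(z)$ by a normal density. Both lemmas are proved at the end of this section. We also need the following inequality, which holds because $\min\{c(z),c(y)\}$ is non-decreasing in $z$:
\begin{equation}\label{eq:shift}
J_y(\theta)\le J_y(\theta')+c(y)\bPhi\bigl((y-\theta')/\sigma\bigr)\qquad\text{for }\theta\le\theta'.
\end{equation}

\medskip\noindent\textbf{Parts (i) and (ii).}
Let $z_1$ be the unique solution of $c(z)=\bPhi(z)$. By \eqref{eq:closed}, $U\le2\bPhi(z_1)$. Also $b_1(z_1)=F_{z_1}(\bPhi(z_1))=\bPhi(\sigma z_1/(1+r))$. So \eqref{eq:lower} and the monotonicity of $\psi_1$ give
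\begin{equation}\label{eq:crude}
W_1\ge\tfrac14\,\bPhi\bigl(\sigma z_1/(1+r)\bigr)\,U.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
W_1/U\to1\quad\text{along every sequence of }(\lambda,\rho,\alpha)\text{ for which }\sigma z_1\to\infty.
\end{equation}
This proves (i): if $W_1/U\to0$ along a sequence, then \eqref{eq:crude} forces $\sigma z_1\to\infty$, contradicting \eqref{eq:claim}. It also proves the uniform statement in (ii). Indeed, for $\lambda\le\lambda_0$ and $\rho\le\rho_0$, we have $c(z)\to0$ uniformly as $\alpha\to0$ for each fixed $z$, so $\sigma z_1\to\infty$ uniformly.

We now prove \eqref{eq:claim}. Eventually $c(z_1)e^{z_1^2/2}\le1/z_1<\sigma$, so there is a unique $y>z_1$ with
\begin{equation}\label{eq:y}
c(y)e^{y^2/2}=\sigma,\qquad\text{that is,}\qquad c(y)\phi_\sigma(0)=\phi(y).
\end{equation}
Note that $\sigma y\to\infty$. Since $(\log c)'(z)=(r/\sigma)h((rz-u_\lambda)/\sigma)$, we have $(\log c)'>0$ and $0<(\log c)''<\sigma^{-2}$. Put $\beta=(\log c)'(y)$, so that $c(z)\ge c(y)e^{-\beta(y-z)}$ for $z\le y$. By passing to subsequences, it suffices to treat two cases.

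\textit{Case (1): $\sigma\beta$ is bounded.} Let $\theta$ maximize $J_y$ over $[y/2,y]$. Then
\[
c(y)\ge J_y(\theta)\ge J_y(y)\ge c(y)\int_0^\infty e^{-\sigma\beta x}\phi(x)\,dx,
\]
so $J_y(\theta)$ has the same order as $c(y)$. By \eqref{eq:y}, $\bPhi(y)\le\phi(y)/y=o(c(y))$. Hence \eqref{eq:UJ}, together with \eqref{eq:shift} at $\theta'=y/2$, gives $U\le(1+o(1))J_y(\theta)$.

Fix $K>0$. Let $s=\bPhi(\theta/r)/c(\theta)$ and $S=\{z:|z-\theta|\le K\sigma,\ z\le y-\sigma/K\}$, which is eventually contained in $(0,\infty)$. Lemma~\ref{lem:approx} with $\Delta=K\sigma\beta$ shows that, uniformly on $S$,
\[
L(sc(z),z)\phi(z)=\phi_\sigma(z-\theta)+o(1/\sigma)=(1+o(1))\phi_\sigma(z-\theta).
\]
By \eqref{eq:rep} and \eqref{eq:y}, $b_s(z)\le\phi(y)/\phi(z)\le e^{-\sigma y/(2K)}\to0$ on $S$. So \eqref{eq:lower} gives
\[
W_1\ge(1-o(1))\int_Sc(z)\phi_\sigma(z-\theta)\,dz\ge(1-o(1))\bigl\{J_y(\theta)-c(y)[2\bPhi(K)+1/K]\bigr\}.
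\]
Since $K$ is arbitrary, $W_1/U\to1$.

\textit{Case (2): $\sigma\beta\to\infty$.} On $[y-\sigma,y]$ we have $(\log c)'\ge\beta-1/\sigma$. Splitting the integral $J_y$ at $y-\sigma$ gives
\[
\sup_\theta J_y(\theta)\le\frac{c(y)\phi_\sigma(0)}{\beta-1/\sigma}+c(y)e^{1-\sigma\beta}=(1+o(1))\frac{\phi(y)}{\beta}.
\]
Fix $K>0$ and $\epsilon\in(0,1)$, and let $s=\bPhi(y/r)/c(y)$. The interval $[y-K/\beta,y]$ has length $o(\sigma)$. For $z$ in it, put $v(z)=(1-\epsilon)c(z)\phi_\sigma(0)/\phi(z)$; eventually $v(z)\le v(y)=1-\epsilon$. Lemma~\ref{lem:approx} with $\theta=y$ and $\Delta=K+\log(1/\epsilon)$ shows that, uniformly on this interval,
\[
L\left(\frac{sc(z)}{1-v(z)},z\right)\phi(z)=(1+o(1))\phi_\sigma(0).
\]
So eventually $\psi_s\ge v$ on the interval, and by monotonicity $\psi_s\ge1-\epsilon$ on $[y,\infty)$. Hence
\[
W_1\ge(1-\epsilon)\bigl\{\bPhi(y)+(1-e^{-K})\phi(y)/\beta\bigr\}.
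\]
Since $K$ and $\epsilon$ are arbitrary, comparison with \eqref{eq:UJ} yields
\begin{equation}\label{eq:case2}
W_1\sim U\sim\bPhi(y)+\phi(y)/\beta,
\end{equation}
and \eqref{eq:claim} is proved.

Now fix $\lambda$ and $\rho$ and let $\alpha\to0$. Then $\beta\sim\rho y/\sigma^2$, so \eqref{eq:case2} gives $U\sim\bPhi(y)/\rho$. Put $x=(y-ru_\lambda)/\sigma$ and $x'=(ry-u_\lambda)/\sigma$. Then $x'\sim rx$ and $y^2+x'^2=x^2+u_\lambda^2$, so \eqref{eq:y} reads
\[
a=\sigma e^{-y^2/2}\bPhi(x')\sim(\sigma/r)e^{-u_\lambda^2/2}\bPhi(x).
\]
Thus $\bPhi(x)\sim\omega\alpha$ with $\omega=(1-\lambda)e^{u_\lambda^2/2}r/\sigma$, and so $x=u_\alpha-(\log\omega+o(1))/u_\alpha$. Therefore
\[
\bPhi(y)=\bPhi(ru_\lambda+\sigma x)\sim\omega^{\sigma^2}\bPhi(ru_\lambda+\sigma u_\alpha),
\]
which gives the formula in (ii).

\medskip\noindent\textbf{Part (iii).}
By \eqref{eq:claim}, it suffices to evaluate $U$. Let $\ell=\log(1/\alpha)$, so that $u_\alpha\sim\sqrt{2\ell}$ and $u_\lambda\sim\sqrt{2\gamma\ell}$. If $\gamma>\rho$, then $q(u_\alpha+1)\to1$ and $\bPhi(u_\alpha+1)=o(\alpha)$, so \eqref{eq:closed} gives $U\le(1+o(1))\alpha$. Taking $t=1$ in the definition of $U$ gives $U\ge a\sim\alpha$.

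If $\gamma<\rho$, take $y$ from \eqref{eq:y}. In both cases above, $\log(1/U)\sim y^2/2$. Taking logarithms in \eqref{eq:y} shows that $y^2/(2\ell)$ is bounded and that each of its limit points solves
\[
\zeta+\frac{(\sqrt{\rho\zeta}-\sqrt\gamma)_+^2}{1-\rho}=1.
\]
The left side is strictly increasing in $\zeta$. At the stated value of $\zeta$, its second term equals $(r\sqrt{1-\gamma}-\sigma\sqrt\gamma)^2=1-\zeta>0$. So that value is the unique solution.

\medskip\noindent\textbf{Part (iv).}
Let $\kappa=\phi(u_\lambda)/(1-\lambda)$, $\ell=\log(1/\alpha)$ and $\delta=\kappa r/\sqrt{\log(1/\rho)}$. Now define $y$ by $\bPhi(y)=\alpha\delta$. As $\rho\to0$, we have $y\sim\sqrt{\log(1/\rho)}$, $\kappa r/y\sim\delta$ and $\rho y^4=o(\delta)$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
c(z)=\alpha(1+\kappa rz)+O(\rho y^2)\qquad\text{uniformly for }|z|\le2y.
\end{equation}

We first bound $U$ from above. By \eqref{eq:shift}, restricting the supremum in \eqref{eq:UJ} to $\theta\in[-1,y]$ costs $o(\delta)$. For such $\theta$, the integral of $(1+|z|)\phi_\sigma(z-\theta)$ over $z<-2y$ is $o(\delta)$, and $\int_{-\infty}^yz\phi_\sigma(z-\theta)\,dz\le\theta$. So \eqref{eq:taylor} gives, uniformly,
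\[
J_y(\theta)\le\alpha\bigl\{1+\kappa r\theta-\bPhi((y-\theta)/\sigma)\bigr\}+o(\delta).
\]
Put $\theta=w/y$. The function $w\mapsto\delta^{-1}\{\kappa rw/y-\bPhi((y-w/y)/\sigma)\}$ is concave on $(-\infty,y^2]$ and converges pointwise to $w-\alpha e^w$. The limit has its unique maximum, $\ell-1$, at $w=\ell$. By concavity, the convergence is locally uniform and the maximizers eventually lie in $[\ell-1,\ell+1]$, so the maxima converge to $\ell-1$. Hence
\[
U\le\alpha\delta+\alpha+\alpha\delta(\ell-1)+o(\delta)=\alpha+\alpha\ell\delta+o(\delta).
\]

For the lower bound, take $\theta=\ell/y$, $s=\bPhi(\theta/r)$ and $f(z)=\alpha(1+\kappa rz)\phi(z-\theta)$. If $|z|\le2y$ and $0\le v\le1-\rho$, then Lemma~\ref{lem:approx} applies to $t=sc(z)/(1-v)$ with $\Delta=O(y^2)$. Together with \eqref{eq:taylor} and $\sup|\phi_\sigma-\phi|=O(\rho)$, it gives
\[
c(z)L(t,z)\phi(z)>f(z)-\eta,
\]
where $\eta=O(\rho y^3)$ is positive and does not depend on $z$ or $v$. Choosing $v=\min\{1-\rho,(f(z)-\eta)_+/\phi(z)\}$ shows that $\psi_s\phi\ge\min\{\phi,f\}-\rho-\eta$ on $[-2y,2y]$. Therefore
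\[
W_1\ge\int_{-2y}^{2y}f(z)\,dz-\int_{-2y}^{2y}(f(z)-\phi(z))_+\,dz-o(\delta).
\]
The first integral is $\alpha(1+\kappa r\theta)+o(\delta)=\alpha+\alpha\ell\delta+o(\delta)$. Since $\alpha=e^{-\theta y}$ and eventually $2\kappa ry\le\theta^2/2$, we have $f(z)\le e^{\theta(z-y)}\phi(z)$ on $[-2y,2y]$. So the second integral is at most
\[
\phi(y)\int_0^\infty(e^{\theta x}-1)e^{-yx}\,dx=\frac{\theta\,\phi(y)}{y(y-\theta)}=o(\delta).
\]
Thus $W_1\ge\alpha+\alpha\ell\delta-o(\delta)$, which proves (iv).

\medskip\noindent\textbf{Part (v).}
For fixed $y<u_\lambda$, we have $c(y)\to a$ as $\rho\to1$. Using \eqref{eq:closed} and then letting $y\uparrow u_\lambda$ gives $\limsup U\le\lambda+a(1-\lambda)$.

For the lower bound, let $g\ge2$. Put $n'$ true nulls in $G_1$ and $n$ true nulls in each other group. Let $k=\lceil g(n+1)/a\rceil$, and add $m_1=k-(g-1)n$ false nulls to $G_2$. Let their means tend to infinity as $\rho\to1$, so that their p-values are below $\lambda$ with probability tending to $1$. On that event $N_j\le n$ for $j\ge2$, and by (P2) all $k$ hypotheses outside $G_1$ are rejected. If also $N_1=0$, then all $m$ hypotheses are rejected. Since $\Pr(N_1=0)\to\lambda$,
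\[
\liminf_{\rho\to1}W\ge\lambda\frac{n'}{n'+m_1}+(1-\lambda)\frac{(g-1)n}{k}.
\]
Letting $n'\to\infty$, then $n\to\infty$, and then $g\to\infty$ gives $\lambda+a(1-\lambda)$. \qed

\subsection{Bounding the FDR from below with one group}

The next lemma uses very strong signals and the law of large numbers given the factor, a device employed for BH by \citet{FDR07}.

\begin{lemma}\label{lem:lower}
For each $s>0$, the function $\psi_s$ is non-decreasing and \eqref{eq:lower} holds.
\end{lemma}

\begin{proof}
The inequality that defines $\psi_s(z)$ is equivalent to
\begin{equation}\label{eq:v}
F_z\left(\frac{sc(z)}{1-v}\right)>\frac{sv}{1-v}.
\end{equation}
The left side is non-decreasing in $z$, so $\psi_s$ is too. The left side is also at least $sb_s(z)$, so \eqref{eq:v} holds for all $v<b_s(z)/(1+b_s(z))$.

Take one group with $n$ true nulls and $\lceil sn\rceil$ false nulls of mean $n$. Fix $z$ and $v$ satisfying \eqref{eq:v}, put $t=sc(z)/(1-v)$, and condition on $Z=z$. As $n\to\infty$, all false-null p-values are below $\min\{t,\lambda\}$ with probability tending to $1$. Let $k$ be the number of p-values not exceeding $t$. By the law of large numbers and \eqref{eq:v}, in probability,
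\[
\frac{ak}{N_1+1}\to c(z)[s+F_z(t)]>t.
\]
By (P2), these $k$ hypotheses are rejected with probability tending to $1$. Hence
\[
\liminf_{n\to\infty}E(V/R\mid Z=z)\ge\frac{F_z(t)}{F_z(t)+s}>v.
\]
Taking the supremum over $v$ and applying Fatou's lemma completes the proof.
\end{proof}

\subsection{Approximating the probability of a conditional false rejection}

\begin{lemma}\label{lem:approx}
Let $\theta>0$ and $t>0$, and suppose that $|\log(t/\bPhi(\theta/r))|\le\Delta\le\theta^2/(4\rho)$. Then $t<1/2$ and
\[
\sup_z\bigl|L(t,z)\phi(z)-\phi_\sigma(z-\theta)\bigr|\le\frac{\rho(1+\Delta)}{\sigma^2\theta}.
\]
\end{lemma}

\begin{proof}
Let $x=\theta/r$. Since $-(\log\bPhi)'(u)=h(u)>u$, we have $\log[\bPhi(x/2)/\bPhi(x)]>3x^2/8>\Delta$. Hence $t<\bPhi(x/2)$, so $u_t>x/2$ and $|u_t-x|\le2\Delta/x$. Also
\[
\frac1t\int_0^t(u_v-u_t)\,dv=h(u_t)-u_t\le\frac2x.
\]
Thus the average of $|ru_v-\theta|$ over $v\in(0,t)$ is at most $2\rho(1+\Delta)/\theta$. The claim follows from \eqref{eq:rep} and $|\phi_\sigma'|\le1/(2\sigma^2)$.
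\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

For the upper bound, we set aside the event that some weight is too small, as in \citet[Lemma~4.3]{BR08}. Let $G_{j0}$ be the set of true nulls in $G_j$, let $n_{j0}=|G_{j0}|$, and let $\mathcal{E}_j=\{N_j+1<\epsilon n_{j0}\}$. Outside $\bigcup_j\mathcal{E}_j$, each rejected $i\in G_{j0}$ satisfies $p_i\le d_jR$ with $d_j=a/(g\epsilon n_{j0})$.

Fix such an index $i\in G_{j0}$, and condition on the variables $Y_l-\mathrm{Cov}(Y_l,Y_i)Y_i$, $l\ne i$, which are independent of $Y_i$. Then $p_i$ is uniform. Since the correlations are nonnegative, (P1) shows that $R$ is a non-increasing function $R(p_i)$. With $T=\sup\{t\in[0,1]:t\le d_jR(t)\}$, the event $p_i\le d_jR$ implies $p_i\le T\le d_jR$. So $E[\mathbf{1}\{p_i\le d_jR\}/R]\le d_j$. Summing over the true nulls gives
\[
E(V/R)\le\frac a\epsilon+\sum_{j=1}^g\Pr(\mathcal{E}_j).
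\]

The event $\mathcal{E}_j$ is empty unless $\epsilon n_{j0}>1$. In that case put $\theta=1/(\epsilon n_{j0})<1$. By Markov's inequality,
\[
\Pr(\mathcal{E}_j)\le e\,E\bigl[e^{-\theta N_j}\bigr]\le e\,E\prod_{i\in G_{j0}}\Bigl[e^{-\theta}+(1-e^{-\theta})\mathbf{1}\{Y_i\ge u_\lambda\}\Bigr].
\]
The last expectation is a nonnegative combination of probabilities $\Pr(Y_i\ge u_\lambda\text{ for all }i\in I)$, $I\subseteq G_{j0}$. The inequality of \citet{Slepian62} states that, for centered normal vectors with unit variances, these probabilities do not decrease when the correlations are increased. We may therefore set all correlations equal to $\rho$. Since $1-e^{-\theta}\ge\theta/2$,
\[
\Pr(\mathcal{E}_j)\le e\,E\bigl[\{1-(1-e^{-\theta})q(Z)\}^{n_{j0}}\bigr]\le e\,E\bigl[e^{-q(Z)/(2\epsilon)}\bigr],
\]
which proves the upper bound.

For the lower bound, choose $t$ with $c(y)L(t,y)>g$. Let all null hypotheses be true, and let the groups be $g$ independent copies of the equicorrelated model of size $n$. Suppose that the factor of group $j$ equals $z\ge y$, and let $k$ be the number of p-values in $G_j$ not exceeding $t$. As $n\to\infty$, $ak/[g(N_j+1)]\to tc(z)L(t,z)/g>t$ in probability. By (P2), $V/R=1$ with probability tending to $1$. Some factor is at least $y$ with probability $1-\Phi(y)^g$, so Fatou's lemma gives the lower bound.

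It remains to derive the two limits. By \eqref{eq:envelope}, $\sup_tL(t,y)/q(y)\ge\exp\{(1+o(1))y^2/(2\sigma^2)\}$ as $y\to\infty$. So, as $\alpha/g\to0$, we may choose $y$ with $\bPhi(y)=(\alpha/g)^{1-\rho+o(1)}$. For fixed $\alpha$ this gives $g\bPhi(y)\to\infty$, and hence $\widetilde W_g\to1$. For fixed $g$ it gives $\widetilde W_g\ge\alpha^{1-\rho+o(1)}$. For the reverse inequality, take $\epsilon=\alpha^\rho$ and note that $\Pr(q(Z)\le x)=x^{(1-\rho)/\rho+o(1)}$ as $x\to0$. Then $a/\epsilon\le\alpha^{1-\rho}$ and
\[
E\bigl[e^{-q(Z)/(2\epsilon)}\bigr]\le\alpha+\Pr\bigl(q(Z)\le2\epsilon\log(1/\alpha)\bigr)=\alpha^{1-\rho+o(1)},
\]
which completes the proof. \qed

\end{document}
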